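\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Comparing RISWIE with Gromov--Wasserstein\\
via One Rearrangement Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fast substitute for the Gromov--Wasserstein (GW) distance is most useful when
the two can be compared. Heile, He, Tran, Wang and Chand showed that, for
Gaussian measures, their rigid-invariant sliced distance RISWIE is bounded above
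and below in terms of GW. Their proof imports three estimates from the theory of
Gaussian GW, which in turn rest on two constrained matrix optimization problems
and a separate extremal lemma. We give a short, self-contained proof with the
same constants. It splits the cost of a coupling into orthogonal parts and then
applies one classical rearrangement inequality, whose proof takes three
sentences. The same inequality solves the axis matching, controls every
coupling, and yields the factor $1-1/\sqrt d$. Once the two covariances are
diagonalized, no matrix analysis is used.
\end{abstract}

\section{Introduction}

Optimal transport distances depend on the position and orientation of the
measures being compared, which is a drawback when only shape matters. The
Gromov--Wasserstein (GW) distance \citep{memoli} removes this dependence, at the
price of a nonconvex optimization over couplings. \citet{heile} proposed a
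cheaper alternative, RISWIE, which gives each measure its own axes and matches
the resulting one-dimensional marginals. Their main theorem (Theorem~4 there)
compares the two distances for Gaussian measures.

Most of the difficulty of that theorem lies in three results that its proof
quotes from \citet{salmona}: a lower bound for GW, the optimal cost among
Gaussian couplings, and a bound on the gap between them (their Theorems~3.1
and~4.1 and Proposition~5.1). These are derived from a moment expansion of
\citet{vayer}, Isserlis' formula, two maximization problems under Schur
complement constraints, and a lemma on ordered unit vectors. Later work extends
the inner product part of this theory to Hilbert spaces \citep{dandapanthula}
and the restricted problem to elliptical laws \citep{huang}; see also the
exposition of \citet{peyre}. \citet{huang} show moreover that Gaussian couplings
are not optimal in general, so a proof of the comparison has to deal with
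non-Gaussian couplings. The proof through \citet{salmona} is the only earlier
proof of the comparison that we know.

Our tools are classical. The rearrangement inequality is the one behind
elementary proofs of von Neumann's trace inequality \citep{fan,mirsky}. Applying
such an inequality to the squared inner products of two orthonormal systems is
the idea of \citet{hoffman}. Our splitting of the cost is a Hoeffding
decomposition \citep{hoeffding}, and equivalent expansions of the GW cost appear
in \citet{vayer} and \citet{zhang}. The inequalities themselves are due to
\citet{heile} and \citet{salmona}; what we add is a shorter route to them.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove every inequality of the RISWIE--GW comparison, with its original
constants, without quoting any result on optimal transport.
\item We reduce three steps that had separate proofs to three choices of a
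matrix in one lemma: a permutation matrix, a matrix of squared correlations, and
a matrix of rank one.
\item We replace the matrix optimization over fourth moments by the triangle
inequality for two scalar random variables.
\end{enumerate}

\section{Preliminaries}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi(\mu,\nu)$ for the
set of couplings of $\mu$ and $\nu$. For measures with finite second and fourth
moments, respectively, set
\begin{align}
W_2^2(\mu,\nu)&=\inf_{\pi\in\Pi(\mu,\nu)}\E\|X-Y\|^2,\notag\\
GW_2^2(\mu,\nu)&=\inf_{\pi\in\Pi(\mu,\nu)}
\E\Big[\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2\Big],\label{eq:gw}
\end{align}
where $(X,Y)$ and $(X',Y')$ are independent with law $\pi$. Rigid motions
preserve distances, so applying one to either measure leaves $GW_2$ unchanged.

The ground cost in \eqref{eq:gw} is the \emph{squared} Euclidean distance. This
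is the convention of \citet{salmona}, and hence the one under which
\citet{heile} prove their theorem. Their preliminaries display GW with unsquared
distances, for which the theorem would be false (Remark~\ref{rem:cost}).

\section{Methodology}

The proof has three components: (i) RISWIE is computed from the square roots of
the covariance eigenvalues, (ii) GW is bounded on both sides by the eigenvalues
themselves, and (iii) the identity $a^2-b^2=(a+b)(a-b)$ converts one into the
other. The last component is as in \citet{heile}. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Problem Formulation}

\begin{definition}[RISWIE Distance; \citealp{heile}]
Center $\mu$ and $\nu$, and let $(\phi_1,\dots,\phi_k)$ and
$(\psi_1,\dots,\psi_k)$ be the real-valued embedding functions assigned to them.
Then
\[
D^2(\mu,\nu)=\min_{\sigma\in S_k,\ \varepsilon\in\{\pm1\}^k}\
\frac1k\sum_{i=1}^k
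W_2^2\big((\phi_i)_\#\mu,\ (\varepsilon_i\psi_{\sigma(i)})_\#\nu\big).
\]
For PCA embeddings, these functions are the coordinates along orthonormal
eigenvectors of the covariance of the respective measure, in order of decreasing
eigenvalue.
\end{definition}

Let $A$ and $B$ be Gaussian measures on $\R^d$ with arbitrary means and with
covariances $\Sigma_A$ and $\Sigma_B$. List the eigenvalues as
\[
\Lambda_A=\mathrm{diag}(a_1^2,\dots,a_d^2),\qquad
\Lambda_B=\mathrm{diag}(b_1^2,\dots,b_d^2),
\]
where $a_1\ge\dots\ge a_d\ge0$ and $b_1\ge\dots\ge b_d\ge0$. We compute $D(A,B)$
with PCA embeddings and $k=d$. \citet{heile} take the eigenvalues to be
distinct. Here ties are allowed, with any choice of eigenbases.

\subsection{Theoretical Properties}

We first state the rearrangement inequality, then the closed form for $D$, and
then the comparison. Call a vector \emph{ordered} if its entries are nonnegative
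and nonincreasing. A matrix is \emph{doubly substochastic} if its entries are
nonnegative and every row and column has sum at most $1$.

\begin{lemma}[Rearrangement]\label{lem:re}
If $u,v\in\R^d$ are ordered and $(p_{ij})$ is a doubly substochastic
$d\times d$ matrix, then
\[
\sum_{i,j}p_{ij}\,u_iv_j\le\langle u,v\rangle .
\]
\end{lemma}

With a permutation matrix, the lemma gives Theorem~3 of \citet{heile}.

\begin{theorem}[Gaussian Closed Form]\label{thm:closed}
$\displaystyle D^2(A,B)=\frac1d\sum_{i=1}^d(a_i-b_i)^2$.
\end{theorem}

Two more applications give their main theorem.

\begin{theorem}[Gaussian Comparison of RISWIE and GW]\label{thm:main}
Suppose that $\Sigma_A$ and $\Sigma_B$ have full rank, and put
$\alpha=\min_i(a_i+b_i)$ and $\beta=\max_i(a_i+b_i)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bounds.} We have
\begin{equation}\label{eq:U1}
D^2(A,B)\le\frac{GW_2^2(A,B)}{8d\alpha^2}
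+\frac{\|\Sigma_A\|_F\|\Sigma_B\|_F}{d\alpha^2}\Big(1-\frac1{\sqrt d}\Big)
\end{equation}
and
\begin{equation}\label{eq:U2}
\begin{aligned}
D^2(A,B)&\le\frac1{2\sqrt d}
\sqrt{GW_2^2(A,B)-4(\tr\Lambda_A-\tr\Lambda_B)^2
-4\big(\|\Lambda_A\|_F-\|\Lambda_B\|_F\big)^2}\\
&\le\frac{GW_2(A,B)}{2\sqrt d}.
\end{aligned}
\end{equation}
\item \textbf{Lower bound.} We have
\begin{equation}\label{eq:L}
D(A,B)\ge\frac{GW_2(A,B)}{2\beta\sqrt{d(d+2)}}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof explains the shape of \eqref{eq:U2}. The cost of a coupling is a sum
of three nonnegative parts, coming from the means of the squared norms, from
their fluctuations, and from inner products. The two subtracted terms are paid
for by the first two parts, and the third part alone controls $D$.

\section{Discussion}

Table~\ref{tab:steps} compares the two proofs, with the results quoted by the
earlier one traced back to their lemmas. Two observations account for most of
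the saving. First, the squared coordinates enter the cost only through $\|X\|^2$
and $\|Y\|^2$, so their $2d\times2d$ covariance matrix is never needed. Second,
the standardized coordinates of each marginal are orthonormal in $L^2$ under any
coupling. Bessel's inequality therefore gives linear constraints on the squared
correlations, and these suffice in place of the semidefinite constraint.

\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs. Numbers in the middle column refer to
\citet{salmona}.}
\label{tab:steps}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & Earlier proof & This proof\\
\midrule
Axis matching & exchange argument &
Lemma~\ref{lem:re}, permutation matrix\\
Second moments & Schur-constrained maximum (Lemma 3.2) &
Lemma~\ref{lem:re}, squared correlations\\
Factor $1-1/\sqrt d$ & extremal lemma (Lemma 5.1) &
Lemma~\ref{lem:re}, rank-one matrix\\
Fourth moments & Schur-constrained maximum (Lemma 3.3) &
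triangle inequality\\
GW from above & best Gaussian coupling (Theorem 4.1) &
cost of one coupling\\
\bottomrule
\end{tabular}
\end{table}

The simplification has two limits. It concerns only what the comparison needs:
\citet{salmona} also treat unequal dimensions and exhibit the maximizers of
their matrix problems. It also does not take the theorem beyond Gaussian
measures, since in general $D$ is not determined by the covariances.

\appendix
\section{Appendix}

\subsection{Theorems and Proofs}\label{app:proofs}

We abbreviate $D=D(A,B)$ and $GW=GW_2(A,B)$. We use the triangle inequality in
$L^2$ in the form
\begin{equation}\label{eq:tri}
\Var(\xi-\eta)\ge\big(\sqrt{\Var\xi}-\sqrt{\Var\eta}\big)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:re}]
Both sides are bilinear in $(u,v)$, and every ordered vector is a nonnegative
combination of the vectors $(1,\dots,1,0,\dots,0)$. So we may assume that $u$
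and $v$ have this form, with $r$ and $s$ ones. The claim is then
$\sum_{i\le r,\,j\le s}p_{ij}\le\min(r,s)$, which holds because these entries
lie in $r$ rows and in $s$ columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
The PCA marginals $\N(0,a_i^2)$ and $\N(0,b_j^2)$ are symmetric, so signs play
no role. Their squared $W_2$ distance is at least $(a_i-b_j)^2$ by
\eqref{eq:tri}, and the coupling $(a_i\xi,b_j\xi)$ with $\xi\sim\N(0,1)$ attains
this value. Minimizing $\sum_i(a_i-b_{\sigma(i)})^2$ amounts to maximizing
$\sum_ia_ib_{\sigma(i)}$. By Lemma~\ref{lem:re} for permutation matrices, the
identity does so.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=(a_i^2)_i$ and $v=(b_i^2)_i$. These vectors are ordered, with
$\|u\|=\|\Lambda_A\|_F=\|\Sigma_A\|_F$ and
$\|v\|=\|\Lambda_B\|_F=\|\Sigma_B\|_F$. Put
\[
\tau=\sum_i(u_i-v_i),\qquad \rho=\|u\|-\|v\|,\qquad \delta=\|u-v\|.
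\]

\medskip\noindent\textbf{Bounding GW.}
After rigid motions, $A=\N(0,\Lambda_A)$ and $B=\N(0,\Lambda_B)$. A coupling is
then given by $X=(a_ig_i)_i$ and $Y=(b_ih_i)_i$, where each of $g,h$ has law
$\N(0,I_d)$ and their joint law is arbitrary. The $g_i^2$ are independent with
mean $1$ and variance $2$, so for $w\in\R^d$,
\begin{equation}\label{eq:chi}
\E\sum_iw_ig_i^2=\sum_iw_i,\qquad \Var\sum_iw_ig_i^2=2\|w\|^2,
\end{equation}
and the same holds for $h$. Let primes denote an independent copy, and set
\[
Z=\|X\|^2-\|Y\|^2,\qquad H=\langle X,X'\rangle-\langle Y,Y'\rangle .
\]
Then $\|X-X'\|^2-\|Y-Y'\|^2=Z+Z'-2H$. Since the vectors are centered, $H$ has
conditional mean zero given $(X,Y)$, and also given $(X',Y')$. It is therefore
orthogonal to $Z$ and to $Z'$. As $\E Z=\tau$, the cost of the coupling is
\begin{equation}\label{eq:split}
\E\big[(Z+Z')^2\big]+4\,\E H^2=4\tau^2+2\Var Z+4\,\E H^2 .
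\end{equation}

By \eqref{eq:tri} and \eqref{eq:chi}, $\Var Z\ge2\rho^2$. For the last term, put
$p_{ij}=(\E g_ih_j)^2$. Each of $(g_i)$ and $(h_j)$ is an orthonormal system in
$L^2$, so $(p_{ij})$ is doubly substochastic by Bessel's inequality.
Independence of the two copies gives
\[
\E\big[\langle X,X'\rangle\langle Y,Y'\rangle\big]
=\sum_{i,j}(\E X_iY_j)^2=\sum_{i,j}p_{ij}u_iv_j ,
\]
and likewise $\E\langle X,X'\rangle^2=\|u\|^2$ and
$\E\langle Y,Y'\rangle^2=\|v\|^2$. Hence, by Lemma~\ref{lem:re},
\[
\E H^2=\|u\|^2+\|v\|^2-2\sum_{i,j}p_{ij}u_iv_j\ \ge\ \delta^2 .
\]
For the particular coupling $h=g$, the matrix $(p_{ij})$ is the identity, so
$\E H^2=\delta^2$, and \eqref{eq:chi} with $w=u-v$ gives $\Var Z=2\delta^2$.
Substituting in \eqref{eq:split}, we obtain
\begin{equation}\label{eq:sandwich}
4\tau^2+4\rho^2+4\delta^2\ \le\ GW^2\ \le\ 4\tau^2+8\delta^2 .
\end{equation}

\medskip\noindent\textbf{The factor $1-1/\sqrt d$.}
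The matrix $q_{ij}=u_iv_j/(\sqrt d\,\|u\|\|v\|)$ is doubly substochastic. Indeed,
$u_i\le\|u\|$ and $\sum_jv_j\le\sqrt d\,\|v\|$ bound its row sums, and the
columns are symmetric. For this matrix, Lemma~\ref{lem:re} reads
$\|u\|\|v\|/\sqrt d\le\langle u,v\rangle$. Together with \eqref{eq:sandwich},
this gives
\begin{equation}\label{eq:gap}
\delta^2=\frac{\delta^2+\rho^2}{2}+\|u\|\|v\|-\langle u,v\rangle
\ \le\ \frac{GW^2}{8}+\|u\|\|v\|\Big(1-\frac1{\sqrt d}\Big).
\end{equation}

\medskip\noindent\textbf{Passing to RISWIE.}
We have $|u_i-v_i|=(a_i+b_i)\,|a_i-b_i|\ge(a_i-b_i)^2$. By
Theorem~\ref{thm:closed} and Cauchy--Schwarz, it follows that
\[
d\alpha^2D^2\le\delta^2,\qquad
dD^2\le\sum_i|u_i-v_i|\le\sqrt d\,\delta,\qquad
\delta^2\le d\beta^2D^2 .
\]
The first of these and \eqref{eq:gap} give \eqref{eq:U1}. The second gives
\eqref{eq:U2}, because $2\delta\le\sqrt{GW^2-4\tau^2-4\rho^2}\le GW$ by
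\eqref{eq:sandwich}. The third, with \eqref{eq:sandwich} and
$\tau^2\le d\delta^2$, gives
\[
GW^2\le4(d+2)\,\delta^2\le4d(d+2)\beta^2D^2,
\]
which is \eqref{eq:L}.
\end{proof}

The two remarks below are not used in the proofs above.

\begin{remark}[The ground cost must be squared]\label{rem:cost}
Take $d=1$, $A=\N(0,4)$ and $B=\N(0,1)$, so that $D=1$ and $\alpha=3$. With
unsquared distances in \eqref{eq:gw}, the coupling $(2g,g)$ would cost
$\E(g-g')^2=2$. Then \eqref{eq:U1} would give $1\le1/36$, and \eqref{eq:U2}
would give $1\le\sqrt2/2$.
\end{remark}

\begin{remark}[Pseudometric property and rigid invariance]
Theorems~1 and~2 of \citet{heile} say that RISWIE is a pseudometric, and that
$D(T_\#\mu,\nu)=D(\mu,\nu)$ for every rigid motion $T(x)=Qx+t$ in two settings.
One is PCA, when the nonzero covariance eigenvalues of $\mu$ are simple. The
other is diffusion maps, when the eigenvectors returned for a given matrix are
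determined up to sign. Their arguments condense as follows.

Give $k$-tuples of laws on $\R$ the metric
$\Delta(m,n)=\big(\frac1k\sum_iW_2^2(m_i,n_i)\big)^{1/2}$. Signed permutations
act by isometries, and RISWIE is the distance between the orbits of the two
tuples of marginals. It is a pseudometric because, for signed permutations $R$
and $S$,
\[
\Delta(m,Rn)=\Delta(n,R^{-1}m),\qquad
\Delta(m,RS\ell)\le\Delta(m,Rn)+\Delta(n,S\ell).
\]
For invariance, it suffices that $\mu$ and $T_\#\mu$ give the same orbit.
Centering removes $t$. Under PCA, a unit eigenvector $e$ of a simple eigenvalue
becomes $\pm Qe$, and $\langle Qx,Qe\rangle=\langle x,e\rangle$; a zero
eigenvalue gives the point mass at $0$ for both measures. Under diffusion maps,
the matrix being diagonalized depends only on pairwise distances, so it is
unchanged.
\end{remark}

\end{document}
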